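\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,float,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\title{\sffamily Structured Zeroth Order Descent on Non-smooth Convex Functions:\\ Randomized Steps and a Logarithmic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Structured Stochastic Zeroth order Descent (S-SZD) moves in $\R^d$ along $l\le d$ random orthogonal directions, possibly coordinates, using finite differences computed on a common sample. Its analysis requires smoothness. We show that smoothness can be dropped, for every isotropic law of the directions and without any smoothing, if each direction receives a random sign and a random step multiplier. For $G$-Lipschitz convex losses, step-size $\alpha$ and discretization $h$, the effect of non-smoothness is governed by $L=\log(\alpha G/h)$. With $L$ of order $d\sqrt l/\varepsilon$, the method reaches relative accuracy $\varepsilon$ in $O(d/\varepsilon^2+d^2\sqrt l/\varepsilon)$ evaluations. With standard decreasing step-sizes and a bounded solution set, it converges almost surely to that set as soon as $h_k/\alpha_k\to0$. The logarithm is sharp for this method whenever the directions are not uniform on the sphere. For one random coordinate per iteration, constant parameters and $L$ at least a constant times $d$, the best worst-case relative accuracy is $\Theta(d/L)$. Without the multipliers, in large dimension, the coordinate method can diverge however small $h$ is. We also prove a stationarity bound for Lipschitz weakly convex losses.
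\end{abstract}

\section{Introduction}

Simulation, control and machine learning often require minimizing an expected loss of which only sampled values are available. Finite-difference methods do so by probing the loss along a few directions and moving along the same directions. Rando, Molinari, Villa and Rosasco \cite{sszd}, extending \cite{kozak}, analyzed such a method, S-SZD, for smooth losses. Their analysis asks only that the directions be orthogonal and isotropic. It therefore covers coordinates and other families that are cheap to generate \cite{tour}. Smoothness, however, can rarely be checked for a black box. The usual non-smooth theory \cite{flaxman,nest,shamir,ozd} identifies the mean of the estimator with the gradient of a smoothed loss, and this requires rotation-invariant directions. For other directions there is a real obstruction. Take $f(x)=\max_i x_i-\frac12\sum_i x_i$ in $\R^3$. At the origin, forward differences along signed coordinates have mean zero for every discretization $h$, although $f$ decreases linearly along $(1,1,1)$. No pointwise bound on the bias can then give convergence. What matters is how often the iterates visit such points.

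In this paper we bound this frequency when the step along each direction is multiplied by an independent number, uniform in $[1/2,3/2]$. This modification needs no additional evaluation and keeps coordinate updates sparse. Let the losses be convex and $G$-Lipschitz, let $\alpha$ be the step-size, and suppose that $L=\log(\alpha G/h)\ge100d$. We prove that, from any starting point, only $O(d)$ out of $dL/l$ consecutive iterations have inaccurate differences, in expectation. It follows that every family of directions allowed in \cite{sszd}, with random signs, attains the rate $\sqrt{d/(lK)}$ after $K\ge d^3$ iterations if $h$ is small enough. We also obtain almost sure convergence to a bounded solution set under standard step-sizes with $h_k=o(\alpha_k)$, and a stationarity bound for weakly convex losses.

The average error that we obtain decays only like $1/L$, and we show that this is the true behavior of the method. With constant parameters, a lower bound of this order holds for every law of the directions except the uniform one. For a single random coordinate the bounds match in the dimension as well: among small discretizations, relative accuracy $\varepsilon$ can be guaranteed if and only if $L$ is at least of order $d/\varepsilon$. Uniform directions only need $h$ polynomially small \cite{shamir,ozd}. Thus two families that have the same guarantees in the smooth theory of \cite{sszd} differ exponentially in the number of digits they need on non-smooth problems.

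Section~\ref{sec:setting} describes the problem, the algorithm and earlier work. Section~\ref{sec:main} contains the convergence results, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:conclusion} some open questions. All proofs are in the appendices.

\section{Problem Setting \& Algorithm}\label{sec:setting}

Let $Z$ be a random variable with values in a measurable space $\mathcal Z$, and let $F:\R^d\times\mathcal Z\to\R$ be measurable, with $\E|F(0,Z)|<\infty$. We study the problem
\[
\min_{x\in\R^d} f(x),\qquad f(x):=\E[F(x,Z)],
\]
and write $f^*=\inf f$. Norms are Euclidean. The letters $c,C$ denote positive constants whose value may change. They are absolute unless stated otherwise.

\begin{assumption}[Lipschitz, weakly convex losses]\label{ass:F}
There are $G>0$ and $\mu\ge0$ such that, for every $z$, the function $F(\cdot,z)$ is $G$-Lipschitz and $F(\cdot,z)+\frac\mu2\|\cdot\|^2$ is convex.
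\end{assumption}

\noindent The convex case is $\mu=0$. We assume neither separability nor any lower bound on the noise, so deterministic problems are included. The condition on the directions is that of \cite{sszd}.

\begin{assumption}[Structured directions]\label{ass:P}
The random matrices $P_k\in\R^{d\times l}$, with columns $p_k^1,\dots,p_k^l$, satisfy $\E[P_kP_k^\top]=I$ and, almost surely, $P_k^\top P_k=(d/l)I$.
\end{assumption}

\noindent For example, one may choose $l$ columns of any fixed or random orthogonal matrix uniformly at random and scale them by $\sqrt{d/l}$. The identity matrix gives \emph{coordinate directions}. In the algorithm below, all random draws are mutually independent.

\begin{algorithm}[H]
\caption{S-SZD with randomized steps}\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in\R^d$, deterministic positive sequences $(\alpha_k)$ and $(h_k)$
\For{$k=0,1,\dots$}
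\State draw a copy $Z_k$ of $Z$ and a matrix $P_k$ satisfying Assumption~\ref{ass:P}
\State for $i\le l$, draw $\sigma_k^i$ uniformly in $\{-1,1\}$ and $\tau_k^i$ uniformly in $[1/2,3/2]$
\State set
\[
D_k^i=\frac{F(x_k+\sigma_k^ih_kp_k^i,Z_k)-F(x_k,Z_k)}{\sigma_k^ih_k},\qquad
x_{k+1}=x_k-\alpha_k\sum_{i=1}^l\tau_k^iD_k^ip_k^i
\]
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent An iteration uses $l+1$ evaluations. Setting $\tau_k^i\equiv1$ gives S-SZD with randomly signed columns. When $\alpha_k\equiv\alpha$ and $h_k\equiv h$, we speak of \emph{constant parameters} and write
\[
L:=\log\frac{\alpha G}{h},\qquad \hat x_K:=\frac1K\sum_{k=0}^{K-1}x_k .
\]
Up to a constant factor, $L$ is the number of digits between the scale of the step and the scale of the probe.

\subsection{Related work}

{\bf Structured directions.}
The general class in Assumption~\ref{ass:P} was analyzed for smooth functions in \cite{kozak,sszd}. For non-smooth deterministic objectives, \cite{ozd} obtains $O(d/\varepsilon^2)$ evaluations with Haar-distributed directions. Cheaper constructions are compared numerically in \cite{tour}. Deterministic spherical designs are analyzed in \cite{designs} under differentiability and tested on a non-smooth example.

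\noindent{\bf Smoothing.}
Gaussian and spherical smoothing underlie \cite{flaxman,nest,shamir}. Another approach takes the differences around a base point that is randomly shifted in all $d$ dimensions \cite{gupal,duchi,lsv}. The fact that a Lipschitz convex function has small second differences at most points is used in \cite{duchi,lsv}, and we use it too. In those works the base point is made typical by construction. Here it is the iterate itself, whose law can be singular and can concentrate near the kinks.

\noindent{\bf Other methods.}
Classical results on non-smooth coordinate descent assume that the non-smooth part is separable \cite{tseng}. Centered coordinate derivatives give a subgradient in dimension two, but not in dimension three \cite{khan}. Simultaneous perturbation for non-differentiable convex functions is studied asymptotically in \cite{hfm}. First-order methods avoid points of non-differentiability for generic initializations and step-sizes under suitable assumptions \cite{bolte,bianchi}. Such statements concern null sets, whereas a finite difference is affected by a whole neighborhood of a kink. Random scaling of the step is used in \cite{zhang} for non-smooth first-order optimization, where it serves to linearize the expected change of the objective.

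\section{Main Results}\label{sec:main}

We first treat convex losses, with constant and then with decreasing parameters. We then turn to weakly convex losses.

\subsection{Convex case}

\begin{theorem}[Rate without smoothness]\label{thm:rate}
Let Assumptions~\ref{ass:F} and~\ref{ass:P} hold with $\mu=0$, and let $f$ have a minimizer within distance $R$ of $x_0$. Run Algorithm~\ref{alg} with constant parameters such that $L\ge100d$. Then, for every $K\ge1$,
\begin{equation}\label{eq:rate}
\E[f(\hat x_K)]-f^*\le\frac{R^2}{\alpha K}+C\alpha G^2\left(\frac dl+\frac{d^4}{lK}+\frac{d^2l}{L^2}\,K\right).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:complexity}
In the setting of Theorem~\ref{thm:rate}, let $\varepsilon\in(0,1]$ and choose
\[
K=\left\lceil\frac{d}{l\varepsilon^2}+\frac{d^2}{\sqrt l\,\varepsilon}\right\rceil,\qquad
\alpha=\frac{R}{\varepsilon GK},\qquad L\ge\frac{100\,d\sqrt l}{\varepsilon}.
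\]
Then $\E[f(\hat x_K)]-f^*\le C\varepsilon GR$, after $O(d/\varepsilon^2+d^2\sqrt l/\varepsilon)$ function evaluations.
\end{corollary}

\noindent Convergence alone needs much less from the discretization.

\begin{theorem}[Almost sure convergence]\label{thm:as}
Let Assumptions~\ref{ass:F} and~\ref{ass:P} hold with $\mu=0$, and let $\argmin f$ be non-empty and bounded. Suppose that
\[
\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty,\qquad\frac{\alpha_{k+1}}{\alpha_k}\to1,\qquad\frac{h_k}{\alpha_k}\to0 .
\]
Then, for every $x_0$, the iterates of Algorithm~\ref{alg} satisfy $\dist(x_k,\argmin f)\to0$ and $f(x_k)\to f^*$ almost surely.
\end{theorem}

\noindent These results are proved in Appendix~\ref{app:convex}. Theorem~\ref{thm:as} applies to $\alpha_k=\alpha(k+1)^{-r}$ and $h_k=h(k+1)^{-s}$ whenever $1/2<r\le1$ and $s>r$.

\paragraph{Discussion}
The terms $R^2/(\alpha K)$ and $\alpha G^2d/l$ in \eqref{eq:rate} would be present even with exact projections of a subgradient. The next term is a transient, which accounts for starting on a kink. The last term is the lasting effect of non-smoothness. It corresponds to an average error of order $Gd\sqrt l/L$ in the subgradient. With $\alpha=(R/G)\sqrt{l/(dK)}$ the bound becomes
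\begin{equation}\label{eq:tuned}
\E[f(\hat x_K)]-f^*\le C\,GR\sqrt{\frac d{lK}}\left(1+\frac{d^3}K+\frac{d\,l^2K}{L^2}\right).
\end{equation}
The leading factor has the order of the minimax lower bound of \cite{duchi}, which is stated there under a second moment bound on the gradients.

The proof compares two effects. The points where a difference is inaccurate form a thin set. At such a point, one of the two signs produces a move much longer than the thickness of the set, and the multiplier spreads the next iterate over a long segment. This dilutes the law of the iterate by a factor $e^{cL}$. In contrast, a randomized move can concentrate the law only by a constant factor on average, however its length depends on the past. This is a consequence of the Hardy--Littlewood maximal inequality. Since the available volume is limited, inaccurate iterations must be rare.

\subsection{Non-convex setting}

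For $\mu>0$ we measure stationarity as in \cite{dd}, by the gradient of the Moreau envelope
\[
f_\mu(x):=\min_y\{f(y)+\mu\|y-x\|^2\}.
\]

\begin{theorem}[Weakly convex losses]\label{thm:weak}
Let Assumptions~\ref{ass:F} and~\ref{ass:P} hold with $\mu>0$, and let $f^*>-\infty$. Run Algorithm~\ref{alg} with constant parameters such that $\alpha\mu d\le1$ and $L\ge100d$. Then, for every $K\ge1$,
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f_\mu(x_k)\|^2\le\frac{4(f(x_0)-f^*)}{\alpha K}+CG^2\left(\frac{\alpha\mu d}{l}+\frac{d^2}{\sqrt l\,K}+\frac{d\sqrt l}{L}\right).
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:weak}.

\paragraph{Discussion}
For large $K$ and small enough $h$, optimizing $\alpha$ gives a bound of order $G\sqrt{\mu(f(x_0)-f^*)d/(lK)}$. This is the rate of the stochastic subgradient method \cite{dd} multiplied by $\sqrt{d/l}$. We do not claim that the dependence on $L$ is sharp here.

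\subsection{Expanded discussion}

Table~\ref{tab} places Corollary~\ref{cor:complexity} among the guarantees for non-smooth convex problems. For $\varepsilon\le1/(d\sqrt l)$, arbitrary structured directions need the same order of evaluations as uniform ones. The price is an exponentially small discretization. The next section shows that Algorithm~\ref{alg} cannot avoid it.

\begin{table}[ht]
\centering\small
\caption{Guarantees for Lipschitz convex problems with $G=R=1$. The last column gives a sufficient size of $1/h$ in terms of $d$ and $1/\varepsilon$. The result of \cite{ozd} is for deterministic objectives.}\label{tab}
\begin{tabular}{lllll}
\toprule
Method & Directions & Base point & Evaluations & $1/h$\\
\midrule
Nesterov, Spokoiny \cite{nest} & Gaussian & iterate & $d^2/\varepsilon^2$ & polynomial\\
Duchi et al.\ \cite{duchi} & rotation invariant & shifted & $d\log d/\varepsilon^2$ & polynomial\\
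Shamir \cite{shamir} & uniform & iterate & $d/\varepsilon^2$ & polynomial\\
Rando et al.\ \cite{ozd} & Haar & iterate & $d/\varepsilon^2$ & polynomial\\
Algorithm~\ref{alg} & Assumption~\ref{ass:P} & iterate & $d/\varepsilon^2+d^2\sqrt l/\varepsilon$ & $e^{O(d\sqrt l/\varepsilon)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Lower Bounds}\label{sec:lower}

In this section the $P_k$ are identically distributed. Their \emph{direction law} $\nu$ is the law of a uniformly chosen column with a random sign. It is a probability measure on the sphere of radius $\sqrt{d/l}$.

\begin{theorem}[The logarithm is sharp]\label{thm:lower}
Let $d\ge2$ and $x_0=0$, and fix $G>0$ and constant parameters $\alpha,h$. In each case below there is a problem satisfying Assumption~\ref{ass:F} with $\mu=0$, $\mathcal Z=\{0,1\}$ and $0\in\argmin f$, for which the stated bound holds for every $K\ge2$.
\begin{itemize}
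\item[(i)] Suppose that $\nu$ is not uniform on the sphere. There are $c,C>0$, depending only on the law of $P_k$, such that if $\alpha G/h\ge C$, then
\[
\E[f(\hat x_K)]-f^*\ge c\,\alpha G^2K/L^2 .
\]
\item[(ii)] Take coordinate directions with $l=1$. If $\alpha G/h\ge C\sqrt d$, then
\[
\E[f(\hat x_K)]-f^*\ge c\,\alpha G^2K\min\{1,d/L\}^2 .
\]
\item[(iii)] Take coordinate directions with $l=1$, and set $\tau_k^1\equiv1$. If $d\ge C$ and $\alpha G/h\ge C\sqrt d$, then
\[
\E[f(\hat x_K)]-f^*\ge c\,\alpha G^2K .
\]
\end{itemize}
The constants in (ii) and (iii) are absolute.
\end{theorem}

\noindent To express the resulting trade-off, define
\[
\mathcal E(L):=\inf_{\alpha>0,\ K\ge2}\ \sup_{(F,Z)}\ \frac{\E[f(\hat x_K)]-f^*}{GR}.
\]
Here Algorithm~\ref{alg} is run from $x_0=0$ with $h=\alpha Ge^{-L}$. The supremum is over problems with convex $G$-Lipschitz losses and a minimizer of norm at most $R$.

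\begin{corollary}[Accuracy as a function of the discretization]\label{cor:precision}
For coordinate directions with $l=1$ and $d\ge2$, and for every $L\ge Cd$,
\[
c\,\frac dL\le\mathcal E(L)\le C\,\frac dL .
\]
Moreover, $\mathcal E(L)\ge c\min\{1,d/L\}$ for every $L\ge\log(C\sqrt d)$.
\end{corollary}

\noindent The proofs are in Appendix~\ref{app:lower}.

\paragraph{Discussion}
Part (i) matches the last term of \eqref{eq:rate} in $\alpha$, $K$ and $L$. It applies to every finitely supported law, such as coordinate or randomized Hadamard directions. Part (ii) matches that term in $d$ as well. Together with \eqref{eq:tuned}, it shows that for $l=1$, $K\ge d^3$ and $h\le c\alpha G/\sqrt d$, the step-size used there gives the rate $\sqrt{d/K}$ exactly when $L\gtrsim\sqrt{dK}$. Part (iii) shows that Theorem~\ref{thm:rate} is false for S-SZD without the multipliers.

All three examples use two samples. A frequent smooth sample pulls the iterate to a point whose probes reach a kink. A rarer sample has that kink and produces a biased step. With multipliers, the return to the kink takes about $L$ iterations. Without them, the curvature can be tuned so that one step crosses all the scales between $\alpha G$ and $h$.

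\section{Conclusion}\label{sec:conclusion}

Randomized step lengths make structured finite differences converge on Lipschitz convex stochastic problems, with no smoothing and no rotation invariance. For non-uniform directions the worst-case error decays only logarithmically in the discretization, and for one random coordinate its exact order is $d/\log(\alpha G/h)$. Two questions remain open. The first is the exact dependence on $l$ when $l$ grows with $d$. The second is whether deterministic objectives allow a larger $h$, since our lower bounds use two different samples.

\appendix

\section{Preliminary results}\label{app:prelim}

\noindent{\bf Notation.} Let $\HH_k$ be generated by the draws made before iteration $k$, and let $\omega=\sqrt{d/l}=\|p_k^i\|$. Let $g_k$ be the subgradient of least norm of $F(\cdot,Z_k)$ at $x_k$, and set $\bar g_k=\E[g_k\mid\HH_k]$. Taking expectations in the subgradient inequality gives
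\begin{equation}\label{eq:subgrad}
f(y)\ge f(x_k)+\ip{\bar g_k}{y-x_k}-\tfrac\mu2\|y-x_k\|^2\qquad(y\in\R^d).
\end{equation}
We write $x_{k+1}=x_k-\alpha_k(v_k+b_k)$, where
\[
v_k=\sum_i\tau_k^i\ip{g_k}{p_k^i}p_k^i,\qquad b_k=\sum_i\tau_k^i\big(D_k^i-\ip{g_k}{p_k^i}\big)p_k^i .
\]
By Assumption~\ref{ass:P} and the bound $|D_k^i|\le G\omega$, the vectors $v_k$ are uniformly bounded and
\begin{equation}\label{eq:moments}
\E[v_k\mid\HH_k]=\bar g_k,\qquad\E[\|v_k\|^2\mid\HH_k]\le\frac{2G^2d}{l},\qquad\|b_k\|\le\frac{3Gd}{\sqrt l}.
\end{equation}

\begin{lemma}[Second differences]\label{lem:second}
Let $F:\R^d\to\R$ be $1$-Lipschitz, with $F+\frac\mu2\|\cdot\|^2$ convex, and let $\|p\|=\omega$. Define
\[
D_h^\pm(x)=\frac{F(x\pm hp)-F(x)}{\pm h},\qquad\kappa_h(x)=D_h^+(x)-D_h^-(x).
\]
\begin{itemize}
\item[(a)] The quantity $\kappa_h(x)+\mu h\omega^2$ is non-negative and non-decreasing in $h$. The function $\kappa_h$ is $(4/h)$-Lipschitz.
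\item[(b)] For $g\in\partial F(x)$, we have $|D_h^\pm(x)-\ip gp|\le\max\{\kappa_h(x),0\}+\mu h\omega^2/2$.
\item[(c)] For every ball $\mathcal B$ of radius $r$, every $x$ and every $\theta>0$, the set $\{t\in\R: x+tp\in\mathcal B,\ \kappa_h(x+tp)>\theta\}$ has measure at most $2h\omega(1+\mu r)/\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
The quantity in (a) is the forward minus the backward difference quotient of the convex function $F+\frac\mu2\|\cdot\|^2$, which gives its sign and monotonicity. The Lipschitz bound is immediate. For (b), combine $D_h^+=D_h^-+\kappa_h$ with the subgradient inequalities
\[
D_h^+\ge\ip gp-\mu h\omega^2/2,\qquad D_h^-\le\ip gp+\mu h\omega^2/2 .
\]
For (c), let $D(t)=D_h^+(x+tp)$. Then $|D|\le\omega$ and $\kappa_h(x+tp)=D(t)-D(t-h)$, so the integral of $\kappa_h(x+tp)$ over any interval is at most $2h\omega$. The set $\{t:x+tp\in\mathcal B\}$ is an interval of length at most $2r/\omega$. On it, the non-negative function $\kappa_h+\mu h\omega^2$ has integral at most $2h\omega(1+\mu r)$. Markov's inequality concludes the proof.
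\end{proof}

\noindent For a Borel function $\phi:\R^d\to[0,\infty]$ and $p\ne0$, define
\[
M_p\phi(y)=\max\Big\{\phi(y),\ \sup_{s\ne0}\frac1s\int_0^s\phi(y+tp)\,dt\Big\}.
\]
We denote by $\|\cdot\|_{L^2}$ the norm with respect to Lebesgue measure.

\begin{lemma}[Averaging over a random step]\label{lem:max}
We have $\|M_p\phi\|_{L^2}\le3\|\phi\|_{L^2}$. If $\tau$ is uniform in $[1/2,3/2]$, then $\E[\phi(y+\tau sp)]\le\frac32M_p\phi(y)$ for all $y\in\R^d$ and $s\in\R$.
\end{lemma}

\begin{proof}
By the Hardy--Littlewood theorem \cite{hl}, the one-sided maximal operator $\phi\mapsto\sup_{s>0}s^{-1}\int_0^s|\phi(\cdot+t)|\,dt$ has norm at most $2$ on $L^2(\R)$. Apply it in both directions on every line parallel to $p$. Fubini's theorem gives $\|M_p\phi\|_{L^2}^2\le(1+4+4)\|\phi\|_{L^2}^2$. For the second claim, enlarge the interval of integration from $[1/2,3/2]$ to $[0,3/2]$.
\end{proof}

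\noindent The next proposition is the main estimate of the paper.

\begin{proposition}[Total error in a window]\label{prop:window}
Let Assumptions~\ref{ass:F} and~\ref{ass:P} hold. Let $\alpha,h>0$ satisfy $\alpha\mu\le1$ and $L=\log(\alpha G/h)\ge100d$. Let $m\ge0$ and $1\le n\le dL/l$ be integers, and suppose that $\alpha/2\le\alpha_k\le\alpha$ and $h_k\le h$ for $m\le k<m+n$. Then
\[
\sum_{k=m}^{m+n-1}\E\big[\|b_k\|\mid\HH_m\big]\le\frac{140\,Gd^2}{\sqrt l}.
\]
\end{proposition}

\begin{proof}
Dividing $F$ by $G$ and multiplying the step-sizes by $G$, we may assume $G=1$. Set $\Lambda=\alpha/h=e^L$ and $\theta=\Lambda^{-1/4}$. Since $L\ge100d$,
\begin{equation}\label{eq:large}
16d^3L\le\Lambda^{1/4},\qquad\text{and hence}\qquad\mu h\omega^2\le d/\Lambda\le\theta/4 .
\end{equation}
Throughout the proof we condition on $\HH_m$ and on all the pairs $(P_k,Z_k)$ in the window. Only the signs and multipliers remain random. Let $\kappa_h^{k,i}$ be the function of Lemma~\ref{lem:second} for $F(\cdot,Z_k)$ and $p_k^i$.

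\emph{Step 1: reduction to counting.} Call iteration $k$ \emph{bad} if $\kappa_{h_k}^{k,i}(x_k)>2\theta$ for some $i$, and let $i_k$ be the first such index. Call it \emph{active} if it is bad and $|D_k^{i_k}|\ge\theta$. At a bad iteration the forward and backward quotients in direction $i_k$ differ by more than $2\theta$. Hence, given the past, a bad iteration is active with probability at least $1/2$.

If $k$ is not bad, Lemma~\ref{lem:second}(b) gives $|D_k^i-\ip{g_k}{p_k^i}|\le3\theta$ for all $i$, so $\|b_k\|\le5\sqrt d\,\theta$. By \eqref{eq:large}, these iterations contribute at most $1$ in total. Let $N$ be the number of active iterations. By \eqref{eq:moments},
\begin{equation}\label{eq:reduce}
\sum_k\E\|b_k\|\le1+\frac{6d}{\sqrt l}\,\E N .
\end{equation}

\emph{Step 2: a shifted copy of the trajectory.} Let $\rho=h\theta/8$, and let $\xi$ be uniform in the ball of radius $\rho$ about $0$, independently of everything else. Put $y_k=x_k+\xi$. This sequence is used only in the analysis, and it has the same increments as $(x_k)$. Each increment has norm at most $3\alpha d/2$. Thus $y_m,\dots,y_{m+n}$ lie in the ball $\mathcal B$ of radius $r=2nd\alpha$ about $x_m$. Define the non-random sets
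\[
S_k^i=\{y\in\mathcal B:\kappa_h^{k,i}(y)>\theta\}.
\]
If $k$ is bad, Lemma~\ref{lem:second}(a) gives $\kappa_h^{k,i_k}(y_k)>2\theta-\theta/4-4\rho/h>\theta$, so $y_k\in S_k^{i_k}$. By Lemma~\ref{lem:second}(c) and \eqref{eq:large}, for every $y$ the set $\{t:y+tp_k^i\in S_k^i\}$ has measure at most
\begin{equation}\label{eq:thin}
2h\sqrt d\,(1+2nd)/\theta\le h\Lambda^{1/2}/2=:\delta .
\end{equation}
On the other hand, at an active iteration,
\begin{equation}\label{eq:long}
\alpha_k|D_k^{i_k}|\ge\alpha\theta/2=\Lambda^{1/4}\delta .
\end{equation}

\emph{Step 3: one iteration.} Fix $k$ and a Borel function $\phi\ge0$ in $L^2$. We construct a non-random Borel function $T_k\phi\ge0$ such that
\begin{equation}\label{eq:operator}
\Lambda^{\one\{k\text{ active}\}/8}\;\E_{\tau_k}[\phi(y_{k+1})]\le T_k\phi(y_k),\qquad\|T_k\phi\|_{L^2}\le6^l\|\phi\|_{L^2}.
\end{equation}
Here $\E_{\tau_k}$ integrates only the multipliers of iteration $k$. The point $y_k$, the quotients $D_k^i$ and the event that $k$ is active do not depend on them.

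Write $A_i=\frac32M_{p_k^i}$. Applying Lemma~\ref{lem:max} to one multiplier at a time gives
\[
\E_{\tau_k}[\phi(y_{k+1})]\le A_1\cdots A_l\,\phi(y_k).
\]
Let $\phi_i$ be obtained by applying to $\phi$ the same composition with $A_i$ omitted, and define
\[
\Phi_i(y)=\one_{S_k^i}(y)\left(\frac1\delta\int_\R\phi_i(y+tp_k^i)^2\,dt\right)^{1/2}.
\]
The integral is constant on each line parallel to $p_k^i$. Hence \eqref{eq:thin} and Fubini's theorem give $\|\Phi_i\|_{L^2}\le\|\phi_i\|_{L^2}$. Suppose now that $k$ is active and $i=i_k$. Apply Lemma~\ref{lem:max} to the other multipliers, and the Cauchy--Schwarz inequality to $\tau_k^i$. By \eqref{eq:long} and $y_k\in S_k^i$,
\[
\E_{\tau_k}[\phi(y_{k+1})]\le\int_{1/2}^{3/2}\phi_i(y_k-\tau\alpha_kD_k^ip_k^i)\,d\tau
\le\left(\frac{\int_\R\phi_i(y_k+tp_k^i)^2\,dt}{\alpha_k|D_k^i|}\right)^{1/2}\le\Lambda^{-1/8}\Phi_i(y_k).
\]
So $T_k\phi=A_1\cdots A_l\phi+\sum_i\Phi_i$ satisfies the first part of \eqref{eq:operator}. The second part follows from $(9/2)^l+l(9/2)^{l-1}\le6^l$.

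\emph{Step 4: the whole window.} Let $\psi_{m+n}=\one_{\mathcal B}$ and $\psi_k=T_k\psi_{k+1}$. Since $\psi_{m+n}(y_{m+n})=1$, applying \eqref{eq:operator} backwards in $k$ and then the Cauchy--Schwarz inequality gives
\[
\E[\Lambda^{N/8}]\le\E[\psi_m(x_m+\xi)]\le\frac{\|\psi_m\|_{L^2}}{\operatorname{vol}\{\|y\|\le\rho\}^{1/2}}\le6^{ln}\left(\frac r\rho\right)^{d/2}.
\]
We have $ln\le dL$ and $r/\rho=16nd\Lambda^{5/4}\le\Lambda^2$. By Jensen's inequality, $(L/8)\,\E N\le dL(1+\log6)$, so $\E N\le23d$. The claim follows from \eqref{eq:reduce}.
\end{proof}

\noindent The last lemma is the standard descent estimate for the Moreau envelope \cite{dd}, with the error $b_k$ added.

\begin{lemma}\label{lem:moreau}
Let Assumption~\ref{ass:F} hold with $\mu>0$. Then $f_\mu(x_{k+1})\le f_\mu(x_k)-\frac{\alpha_k}4\|\nabla f_\mu(x_k)\|^2+e_k$, where
\[
e_k=-\alpha_k\ip{\nabla f_\mu(x_k)}{v_k-\bar g_k}+\alpha_kG\|b_k\|+2\mu\alpha_k^2\big(\|v_k\|^2+\|b_k\|^2\big).
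\]
\end{lemma}

\begin{proof}
Let $\bar x$ attain the minimum defining $f_\mu(x_k)$. Then $\nabla f_\mu(x_k)=2\mu(x_k-\bar x)\in\partial f(\bar x)$, so this vector has norm at most $G$. Using $\bar x$ as a candidate at $x_{k+1}$ gives
\[
f_\mu(x_{k+1})\le f_\mu(x_k)+\ip{\nabla f_\mu(x_k)}{x_{k+1}-x_k}+\mu\|x_{k+1}-x_k\|^2 .
\]
By \eqref{eq:subgrad} and $f(x_k)\ge f(\bar x)+\mu\|x_k-\bar x\|^2$, we have $\ip{\bar g_k}{x_k-\bar x}\ge\frac\mu2\|x_k-\bar x\|^2$. Equivalently, $\ip{\bar g_k}{\nabla f_\mu(x_k)}\ge\frac14\|\nabla f_\mu(x_k)\|^2$. It remains to substitute $x_{k+1}-x_k=-\alpha_k(v_k+b_k)$.
\end{proof}

\section{Convex case}\label{app:convex}

\subsection{Proof of Theorem~\ref{thm:rate} and Corollary~\ref{cor:complexity}}

Split the iterations into windows of length $\lfloor dL/l\rfloor\ge dL/(2l)$. Proposition~\ref{prop:window} gives, for every $m\le K$,
\begin{equation}\label{eq:budget}
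\sum_{k=m}^{K-1}\E\big[\|b_k\|\mid\HH_m\big]\le A:=140\,G\left(\frac{d^2}{\sqrt l}+\frac{2d\sqrt l\,K}{L}\right).
\end{equation}
Let $T=\sum_{k<K}\|b_k\|$. Since $\|b_k\|\le A$, conditioning on $\HH_{k+1}$ yields
\[
\E T^2=\sum_k\E\|b_k\|^2+2\sum_k\E\Big[\|b_k\|\sum_{k<j<K}\|b_j\|\Big]\le3A\,\E T\le3A^2 .
\]
Let $x^*$ be a minimizer with $\|x_0-x^*\|\le R$. By \eqref{eq:subgrad},
\begin{align*}
\|x_{k+1}-x^*\|^2\le{}&\|x_k-x^*\|^2-2\alpha(f(x_k)-f^*)-2\alpha\ip{v_k-\bar g_k}{x_k-x^*}\\
&+2\alpha\|b_k\|\,\|x_k-x^*\|+2\alpha^2\big(\|v_k\|^2+\|b_k\|^2\big).
\end{align*}
Define $U=\max_{k\le K}\|x_k-x^*\|$, the martingale $Y_k=\sum_{j<k}\ip{v_j-\bar g_j}{x_j-x^*}$, and the bounded random variable
\[
Q=R^2+2\alpha\max_{k\le K}|Y_k|+2\alpha UT+2\alpha^2\sum_{k<K}\|v_k\|^2+2\alpha^2T^2 .
\]
Summing the one-step inequality gives both $U^2\le Q$ and $2\alpha\sum_{k<K}(f(x_k)-f^*)\le Q$. Put $s^2=2G^2d/l$. By Doob's inequality and \eqref{eq:moments}, $\E\max_k|Y_k|\le2s\sqrt{K\,\E U^2}$. Therefore
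\[
\E Q\le R^2+\alpha\big(4s\sqrt K+2\sqrt3A\big)\sqrt{\E Q}+2\alpha^2(Ks^2+3A^2),
\]
and Young's inequality gives $\E Q\le2R^2+C\alpha^2(Ks^2+A^2)$. By convexity, $\E[f(\hat x_K)]-f^*\le\E Q/(2\alpha K)$, which is \eqref{eq:rate}. With the parameters of Corollary~\ref{cor:complexity}, each of its four terms is at most $C\varepsilon GR$, and the number of evaluations is $(l+1)K$.\qed

\subsection{Proof of Theorem~\ref{thm:as}}

Convex losses also satisfy Assumption~\ref{ass:F} with $\mu=1$, so Lemma~\ref{lem:moreau} applies to $f_1$. We claim that for every $\delta>0$, almost surely, there is $m_0$ such that
\begin{equation}\label{eq:small}
\sum_{k=m}^{m'}e_k\le\delta+\delta\sum_{k=m}^{m'}\alpha_k\qquad(m_0\le m\le m').
\end{equation}
The first and third terms of $e_k$ give almost surely convergent series, because $\sum\alpha_k^2<\infty$ and the first is a martingale difference bounded by a constant times $\alpha_k$.

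For the second term, fix $n$ and consider the blocks $I_j=\{jn,\dots,jn+n-1\}$. Let $B_j=\sum_{k\in I_j}\alpha_k\|b_k\|$. For large $j$, Proposition~\ref{prop:window} applies to $I_j$ with $\alpha=\max_{I_j}\alpha_k$ and $h=\max_{I_j}h_k$, since $\alpha_{k+1}/\alpha_k\to1$ and $h_k/\alpha_k\to0$. It gives
\[
\E[B_j\mid\HH_{jn}]\le\frac{280\,Gd^2}{n}\sum_{k\in I_j}\alpha_k .
\]
The series $\sum_j(B_j-\E[B_j\mid\HH_{jn}])$ is a martingale bounded in $L^2$, so it converges almost surely. Incomplete blocks at the two ends of $[m,m']$ contribute $o(1)$ as $m\to\infty$. Choosing $n\ge280G^2d^2/\delta$ proves \eqref{eq:small}.

The function $f_1$ is convex and $G$-Lipschitz, and it has the same minimum and minimizers as $f$. Its level sets are therefore bounded. Fix $\eta>0$. By convexity, there is $\gamma>0$ such that $f_1(x)-f^*\ge\gamma\dist(x,\argmin f)$ whenever $f_1(x)\ge f^*+\eta$. At these points $\|\nabla f_1(x)\|\ge\gamma$. Use \eqref{eq:small} with $\delta=\min\{\eta,\gamma^2/8\}$. If $m\ge m_0$ and $f_1(x_k)\ge f^*+\eta$ for $m\le k\le m'$, then
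\[
f_1(x_{m'+1})\le f_1(x_m)+\eta-\frac{\gamma^2}8\sum_{k=m}^{m'}\alpha_k .
\]
Since $\sum\alpha_k=\infty$, every excursion above $f^*+\eta$ ends. The steps tend to zero, so late excursions start below $f^*+\eta+o(1)$ and stay below $f^*+2\eta+o(1)$. Letting $\eta\to0$ along a sequence gives $f_1(x_k)\to f^*$. The level sets being compact, $\dist(x_k,\argmin f)\to0$, and then $f(x_k)\to f^*$.\qed

\section{Non-convex case}\label{app:weak}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
By \eqref{eq:moments} and $\alpha\mu d\le1$, we have $2\mu\alpha^2\|b_k\|^2\le6\alpha G\|b_k\|$. Hence
\[
\E e_k\le7\alpha G\,\E\|b_k\|+4\mu\alpha^2G^2d/l .
\]
Since $\alpha\mu\le1$, the bound \eqref{eq:budget} still holds. Summing Lemma~\ref{lem:moreau} and using $f^*\le f_\mu\le f$ gives
\[
\frac\alpha4\sum_{k<K}\E\|\nabla f_\mu(x_k)\|^2\le f(x_0)-f^*+7\alpha GA+4K\mu\alpha^2G^2d/l .
\]
Divide by $\alpha K/4$.
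\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

By scaling the losses and the step-size, it suffices to prove Theorem~\ref{thm:lower} for $G=2$. In its proof we write $\Lambda=\alpha/h$, so that $L=\log(2\Lambda)$. Each example has the form
\begin{equation}\label{eq:example}
F(x,0)=\varphi(\ip ax),\qquad F(x,1)=(\ip ax-hy)_++\pi(x),\qquad\PP(Z=1)=q\le\tfrac12 .
\end{equation}
Here $y>0$, $\pi$ is a seminorm, $\varphi(0)=0$ and $\varphi'(t)=\psi(t/h)/\Lambda$. The function $\psi$ is non-decreasing, vanishes at $0$ and takes values in $[-\Lambda,\Lambda]$. Both losses are convex and non-negative and vanish at $0$, so $f^*=f(0)=0$.

We follow the scalar $u=\ip ax/h$, and write $x^+,u^+$ for the values after one iteration. Let $c_i=\ip a{p^i}$. When $Z=0$,
\begin{equation}\label{eq:u}
u^+=u-\sum_i\tau^ic_i^2\,\bar\psi_i ,
\end{equation}
where $\bar\psi_i$ is the mean of $\psi$ on the segment from $u$ to $u+\sigma^ic_i$. We denote by $[\,\cdot\,]_\Lambda$ the truncation to $[-\Lambda,\Lambda]$.

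\subsection{Proof of Theorem~\ref{thm:lower}(i)}

In this proof, $C$ may depend on the law of $P_k$, but not on $\Lambda$ or on the parameter $\gamma$ introduced below.

\emph{A biased hinge.} Let $\zeta$ have law $\nu$. For orthonormal vectors $a,w$, set
\[
B(s)=l\,\E\big[(s+\ip a\zeta)_+\ip w\zeta\big].
\]
Since $\nu$ is symmetric and $\E[\ip a\zeta\ip w\zeta]=0$, the function $B$ is continuous, odd and compactly supported. It is non-zero for some pair $a,w$, by Eaton's characterization of spherical laws \cite{eaton}, whose argument we recall. If $B\equiv0$, differentiating twice in the sense of distributions gives $\E[e^{\mathrm i r\ip a\zeta}\ip w\zeta]=0$ for all $r$. If this holds for all pairs, the characteristic function of $\nu$ has zero derivative along every sphere about the origin. As $d\ge2$, it is then radial, and $\nu$ is uniform.

Changing the sign of $w$ if needed, we can thus fix $a,w$, $y>0$ and $\beta,\eta\in(0,1]$ such that $B(u-y)\ge4\beta$ for $|u|\le\eta$. In \eqref{eq:example}, take
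\[
\psi(u)=[\gamma u]_\Lambda,\qquad\pi(x)=(\beta/d)\|x\|,\qquad q=\gamma^2/L .
\]
Both losses are $2$-Lipschitz. We choose first $\gamma$ small and then $\Lambda$ large.

\emph{Time spent near the hinge.} Let $S=\sum_i\tau^ic_i^2$, so that $\E S=1$ and $0\le S\le3d/2$. Suppose $Z=0$. If $|u|\le\Lambda/(2\gamma)$, the truncation plays no role and \eqref{eq:u} reads
\[
u^+=(1-\gamma S)u-\frac\gamma2\sum_i\tau^i\sigma^ic_i^3 .
\]
The signs cancel the cross term, so $\E[(u^+)^2]\le(1-\gamma)u^2+C\gamma^2$. If $|u|>\Lambda/(2\gamma)$, then $\Lambda/2\le|\psi(u)|\le\gamma|u|$ and $|u^+-u+S\psi(u)|\le C\gamma$. In this case
\[
\E[(u^+)^2]\le u^2-(2-C\gamma)|u|\,|\psi(u)|\le u^2-\Lambda|u|/2 .
\]
Consider $V(u)=\log(u^2+\eta^2)+\sqrt{u^2+\eta^2}/\Lambda$. It is a concave increasing function of $u^2$, with derivative $(u^2+\eta^2)^{-1}+(2\Lambda)^{-1}(u^2+\eta^2)^{-1/2}$ in that variable. In both cases the tangent inequality gives
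\[
\E[V(u^+)\mid x,\,Z=0]-V(u)\le-\tfrac\gamma2\one\{|u|>\eta\}+C\gamma^2 .
\]
When $Z=1$, we have $|u^+-u|\le C\Lambda$, so $V$ increases by at most $CL$. Since $qL=\gamma^2$,
\[
\E[V(u^+)\mid x]-V(u)\le-\tfrac\gamma4\one\{|u|>\eta\}+C\gamma^2 .
\]
The initial value $u_0=0$ minimizes $V$. Summing gives $\sum_{j<k}\PP(|u_j|>\eta)\le C\gamma k$ for every $k$.

\emph{Drift.} Consider the mean of $\sum_i\tau^iD^i\ip{p^i}w$ given $x$. The hinge contributes $qB(u-y)$. The seminorm contributes at most $q\beta$ in absolute value. The smooth sample contributes at most $C/\Lambda$ in absolute value, because $\E\sum_ic_i\ip{p^i}w=\ip aw=0$ and $|\bar\psi_i-\psi(u)|\le C\gamma$. Hence
\[
\E\ip w{x_k}\le-\alpha qk\Big(3\beta-C\gamma-\frac C{q\Lambda}\Big)\le-\alpha q\beta k,
\]
for $\gamma$ small and $\Lambda$ large. Finally, $f(x)\ge q(\beta/d)|\ip wx|$, so
\[
\E[f(\hat x_K)]\ge\frac{\alpha q^2\beta^2(K-1)}{2d}\ge\frac{\beta^2\gamma^4}{4d}\,\frac{\alpha K}{L^2}.
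\]
This proves (i).\qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

Let $\eta=1/200$ and $m=\eta\sqrt d$. We may assume $m\ge112$, since part (i) covers the finitely many remaining dimensions. We may also assume $\Lambda\ge2000m$. Write $x^{(j)}$ for the coordinates of $x$. In \eqref{eq:example}, take
\[
a=(\eta,d^{-1/2},\dots,d^{-1/2}),\qquad y=\frac m2,\qquad\pi(x)=\frac\eta{100}|x^{(1)}|,\qquad q=\min\Big\{\frac12,\frac{m^2}L\Big\},
\]
with $\psi(u)=[u/2]_\Lambda$ for $u\le0$ and $\psi(u)=[4u]_\Lambda$ for $u\ge0$. Both losses are $2$-Lipschitz. An iteration is \emph{heavy} if it selects the first coordinate, so that $c_1=m$. Otherwise it is \emph{light}, and $c_1=1$. Near $u=0$, only heavy iterations reach the hinge.

\emph{Time spent near the hinge.} Define
\[
N(u)=\max\{|u|,24\},\qquad V(u)=\log N(u)+\frac{N(u)}\Lambda+A\one\{u>3\},\qquad A=5+2m^2,
\]
and $\Delta V=V(u^+)-V(u)$. Consider a light iteration with $Z=0$. Since $\psi$ is $4$-Lipschitz, \eqref{eq:u} gives $|u^+-u+\tau\psi(u)|\le3$. There are five cases.
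\begin{enumerate}
\item If $-24\le u\le3$, then $-24\le u^+\le3$ and $\Delta V=0$.
\item If $-2\Lambda\le u<-24$, then $7u/8\le u^+<0$. Thus $\Delta V\le0$, and $\Delta V\le-1/8$ if $u<-28$.
\item If $u<-2\Lambda$, then $u+\Lambda/4\le u^+<0$ and $\Delta V\le-1/4$.
\item If $3<u\le\Lambda/4$, then $-6u\le u^+<0$ and $\Delta V\le\log6+3/2-A\le4-A$.
\item If $u>\Lambda/4$, then $u-3\Lambda/2-3\le u^+\le u-\Lambda/2+3$. If $u^+>3$, then $N(u^+)\le u-\Lambda/4$. Otherwise $N(u^+)\le3\Lambda/2\le6N(u)$ and $\Delta V\le4-A$. In either case $\Delta V\le-1/4$.
\end{enumerate}
Next consider a light iteration with $Z=1$. If $u\le28$, the iterate does not move. If $u>\Lambda/4$, then $u^+=u-\tau\Lambda$ and case 5 applies. If $3<u\le\Lambda/4$, then $|u^+|\le3\Lambda/2$ and $\Delta V\le L$. On this last range, the mean of $\Delta V$ over $Z$ is at most $(4-A)/2+qL\le-1/2$. So a light iteration changes $V$ by at most $-\frac1{16}\one\{|u|>28\}$ on average.

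For a heavy iteration,
\[
|u^+-u|\le\tfrac32m^2\min\{\Lambda,4(|u|+m)\}\quad\text{if }Z=0,\qquad|u^+-u|\le2m^2\Lambda\quad\text{if }Z=1 .
\]
Hence $\Delta V\le5m^2+ZL$, whose mean is at most $6m^2$. Heavy iterations have probability $1/d$, and $m^2/d=\eta^2$. Therefore
\begin{equation}\label{eq:driftV}
\E[\Delta V\mid x]\le-\tfrac1{32}\one\{|u|>28\}+6\eta^2 .
\end{equation}
As $u_0=0$ minimizes $V$, we obtain $\sum_{j<k}\PP(|u_j|>28)\le192\eta^2k\le k/200$.

\emph{Drift.} Let $\chi(t)=(1-q)\varphi(t)+q(t-hm/2)_+$. For $t=\ip ax$ and $b\in\{1,m\}$, put $S_b=(\chi(t+hb)-\chi(t-hb))/(2hb)$. Given $x$, the mean increment of $x^{(j)}$ is $-\alpha S_1/\sqrt d$ for $j>1$. That of $x^{(1)}$ is at most $-\alpha\eta(S_m-q/100)$. So the linear form
\[
W(x)=x^{(1)}-\frac{\eta\sqrt d}{d-1}\sum_{j>1}x^{(j)}
\]
has mean increment at most $-\alpha\eta(S_m-S_1-q/100)$. The hinge contributes at least $q/8$ to $S_m-S_1$ when $|u|\le28\le m/4$, and at least $-q$ everywhere. Since $\varphi'$ is $(4/\alpha)$-Lipschitz, $\varphi$ contributes at most $4m/\Lambda\le q/100$ in absolute value. Consequently
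\[
\E[W(x_k)]\le-\alpha\eta qk\Big(\frac18-\frac98\cdot\frac1{200}-\frac2{100}\Big)\le-\frac{\alpha\eta qk}{16}.
\]
Set $s=q\eta/100$. Averaging over $k<K$ gives $\E|W(\hat x_K)|\ge3\alpha s(K-1)$. Moreover, $|W(x)|\le2|x^{(1)}|+|t|$ and $\varphi(t)\ge s|t|-\alpha s^2$. Thus
\[
f(x)\ge\tfrac12\varphi(t)+s|x^{(1)}|\ge\tfrac s2\big(|W(x)|-\alpha s\big),
\]
and $\E[f(\hat x_K)]\ge\alpha s^2K/2$ for $K\ge2$. Since $q\ge\eta^2\min\{1,d/L\}$, this proves (ii).\qed

\subsection{Proof of Theorem~\ref{thm:lower}(iii)}

Keep the construction of part (ii), with $m\ge112$ and $\Lambda\ge2000m$, but take
\[
\psi(u)=[u]_\Lambda,\qquad q=\tfrac14,\qquad V(u)=(1+|u|/\Lambda)\,\one\{|u|>28\}.
\]
A light iteration with $Z=0$ now satisfies $|u^+-u+\psi(u)|\le1/2$, so $\Delta V\le-\frac12\one\{|u|>28\}$. A light iteration with $Z=1$ does not move if $u\le28$, and otherwise moves $u$ by at most $\Lambda$, so $\Delta V\le\one\{|u|>28\}$. The mean over $Z$ is at most $-\frac18\one\{|u|>28\}$. A heavy iteration moves $u$ by at most $2m^2\Lambda$, so $\Delta V\le6m^2$. Thus \eqref{eq:driftV} holds. The drift argument is unchanged and gives $\E[f(\hat x_K)]\ge\alpha s^2K/2$ with $s=\eta/400$.\qed

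\subsection{Proof of Corollary~\ref{cor:precision}}

The upper bound is Corollary~\ref{cor:complexity} with $\varepsilon=100d/L$. For the lower bound, fix $\alpha$ and $K$, and consider the deterministic loss $s|x^{(1)}-R|$ with $s=\min\{G,R/(2\alpha K)\}$. Each iteration moves the first coordinate by at most $\alpha s$ in expectation. Hence $\E[f(\hat x_K)]-f^*\ge s(R-\alpha Ks)\ge sR/2$. Together with Theorem~\ref{thm:lower}(ii), this shows that the worst-case error is at least
\[
\max\left\{\min\Big\{\frac{GR}2,\frac{R^2}{4\alpha K}\Big\},\ c\,\alpha G^2K\min\Big\{1,\frac dL\Big\}^2\right\}\ge c'\,GR\min\Big\{1,\frac dL\Big\}.
\]
The inequality is immediate if the first minimum equals $GR/2$. Otherwise it follows by taking the geometric mean of the two terms.\qed

\section{Limitations}

Evaluations are assumed exact, and all evaluations in an iteration share one sample. The discretization in Corollary~\ref{cor:complexity} is far below floating-point resolution, so that result describes what the method requires and is not a practical tuning rule. The lower bounds concern Algorithm~\ref{alg} and S-SZD with constant parameters and $h$ small relative to $\alpha G$. Their examples depend on $\alpha$ and $h$, which is why they are compatible with Theorem~\ref{thm:as}. They do not apply to methods that shift the base point. No attempt was made to optimize the absolute constants.

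\end{document}
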